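# Exact Zeros Identify Directed Graphs with Compositional Nodes under Feedback and Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

When several compositions are measured on each subject, such as microbial communities at different body sites, one wants to know which of them supplies which. Zhang, Mallick and Ni (2026) approach this question through a directed tree of linear conditional means. We show that this mean model does not determine edge directions, but that exact zeros do, in a nonparametric class of structural models. Each node is a random Lipschitz function of its parents whose zero pattern depends only on theirs. The graph may contain cycles, and hidden confounding and selection may have any finite, unknown strength. Under a positivity condition, we prove that the edges that transmit presence are identifiable from a single observational distribution, provided that transfer either dilutes or can be arbitrarily weak. We assume no faithfulness, genericity or additive noise. The proof rests on an odds-ratio inequality that every non-edge satisfies and every transmitting edge violates by an unbounded factor. It yields an estimator that controls false edges at every sample size and recovers sparse graphs on $p$ nodes from $O(\log p)$ subjects.

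## 1 Introduction

Compositional data are vectors of proportions, and in microbiome and single-cell studies many of the proportions are exactly zero. When each subject contributes several compositions, the scientific questions are directional. One asks whether one community colonizes another, whether the exchange runs both ways, or whether both simply respond to the same host.

Zhang, Mallick and Ni (2026), hereafter ZMN, introduced graphical models whose nodes are whole compositions. Building on Fiksel et al. (2022), they write the conditional mean of a child as a mixture of a baseline and a stochastic matrix applied to its parent. They select a directed tree by a Kullback–Leibler (KL) score, chosen because it tolerates zeros. Their Proposition 1 asserts that non-degenerate transition matrices make the tree identifiable, and they leave general acyclic graphs and uncertainty quantification open. Section 4 shows that the assertion fails as stated, and that the KL score can strictly prefer the wrong direction. The basic question of what orients an edge between two compositions therefore remains.

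Most identifiability results for observational data restrict how noise enters a mechanism; see Ni (2026) for a review. Examples are linear non-Gaussian models (Shimizu et al., 2006), additive noise models (Peters et al., 2014) and, generically, linear models with mean-independent errors (Mesters et al., 2026). Feedback and hidden confounding have been treated in linear non-Gaussian models (Lacerda et al., 2008; Wang and Drton, 2023). Conditional independence handles both nonparametrically, but it requires faithfulness and identifies only an equivalence class (Forré and Mooij, 2018). For zero-inflated scalar data, Yu et al. (2020) and Choi and Ni (2023) identify acyclic graphs within parametric families without confounding.

Two earlier uses of exceptional observations are closest in spirit to ours. Caetano (2015) uses a point mass in a treatment to test exogeneity when the causal direction is given. Gnecco et al. (2021) recover a causal order from the propagation of extreme values in linear acyclic models with heavy tails, allowing some hidden confounding.

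The compositional setting raises three difficulties. First, growth, competition and sequencing bias make any fixed functional form doubtful. Second, communities exchange members in both directions. Third, host factors act on all sites at once, so there may be no conditional independence to exploit.

In this paper, we address all three by comparing subjects in whom a part is absent with subjects in whom it is present in a trace amount. Suppose a subject has a trace at node $k$ and a smaller trace at node $j$. If $k$ supplies $j$, this takes one rare event. Otherwise it takes two, and bounded confounding cannot make up the difference. We turn this observation into an identifiability theorem for arbitrary directed graphs, without assuming densities or comparable tails at different nodes. We also obtain finite-sample confidence statements for the edges. Within our structural model, this answers both questions left open by ZMN.

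Section 2 presents the model, the score and the theory. Section 3 gives the algorithm, Section 4 gives examples and counterexamples, and Section 5 discusses limitations. Longer proofs are in the appendices.

## 2 Method

### 2.1 Model

Let $G=(V,E)$ be a directed graph on $V=\{1,\dots,p\}$ without self-loops, and let $\pi_j$ be the parent set of $j$. Cycles of any length are allowed. Node $j$ carries a composition $X^{(j)}$ in the simplex $\mathcal S^{d_j-1}$, with $d_j\ge2$, and $\mathcal X$ is the product of these simplices. A zero-inflated scalar in $[0,1]$ is the case $d_j=2$. We use the distances
$$|a-b|=\tfrac12\sum_r|a_r-b_r|,\qquad \|x-y\|_W=\max_{l\in W}|x^{(l)}-y^{(l)}|,\qquad \|\cdot\|=\|\cdot\|_V .$$

The *pattern* of a composition $a$ is $s(a)=\{r:a_r>0\}$. For $x\in\mathcal X$, $s(x)$ is the tuple of its patterns, and tuples are ordered by inclusion at every node. The *face* $\sigma_l$ is the set of compositions whose pattern is contained in $\sigma_l$. Given a tuple $\sigma$, put
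$$T_l(x)=\sum_{r\notin\sigma_l}x^{(l)}_r .$$
This is the distance from $x^{(l)}$ to the face $\sigma_l$.

Each subject has a random map $F=(F_1,\dots,F_p):\mathcal X\to\mathcal X$, where the *mechanism* $F_j$ depends only on the nodes in $\pi_j$. We observe a solution of
$$X^{(j)}=F_j(X),\qquad j\in V, \tag{1}$$
and write $P$ for its law. This is a structural causal model (Bongers et al., 2021) with the noise absorbed into $F$. The leading example is linear transfer,
$$F_j(x)=\omega_{j0}\,\eta_j+\sum_{k\in\pi_j}\omega_{jk}M_{jk}x^{(k)}, \tag{2}$$
with mixing weights $\omega$, baselines $\eta_j$ and column-stochastic matrices $M_{jk}$, all of which may vary across subjects. On a tree with independent mechanisms, taking expectations in (2) gives the mean model of ZMN.

**Assumption 1 (Lipschitz and Stable Mechanisms).** There are constants $L,\kappa\in(0,\infty)$ such that, almost surely, for all $x,y\in\mathcal X$,
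$$\|F(x)-F(y)\|\le L\|x-y\|,\qquad \|x-X\|\le\kappa\|x-F(x)\| .$$

The second inequality makes the solution of (1) unique. It follows from the first on any graph if $L<1$, with $\kappa=1/(1-L)$. It also follows for any $L$ if the graph is acyclic, with $\kappa=1+L+\dots+L^{p-1}$. In (2), a lower bound $\omega_{j0}\ge\omega_{\min}$ on the baseline weights gives $L=1-\omega_{\min}$.

**Assumption 2 (Structural Zeros).** Almost surely, $s(x)=s(y)$ implies $s(F(x))=s(F(y))$.

We may thus write $s(F_j(x))=\phi_j(s(x))$ for a random map $\phi_j$ that depends only on the patterns at $\pi_j$. The map $\phi_j$ is monotone. Indeed, if $\sigma\subseteq\sigma'$, a point with pattern $\sigma$ is a limit of points with pattern $\sigma'$, and positive outputs stay positive nearby. Assumption 2 holds for (2). It continues to hold if the output is multiplied by positive, input-dependent growth factors and renormalized.

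**Assumption 3 (Bounded Confounding).** Let $F,F'$ be independent copies, and let $\tilde F,\tilde F'$ result from exchanging $F_i$ and $F_i'$. There is $\Gamma\in[1,\infty)$ such that, for every node $i$ and every measurable set $H$,
$$\Pr\{(\tilde F,\tilde F')\in H\}\le\Gamma\,\Pr\{(F,F')\in H\}.$$

This is an odds-ratio bound in the style of Rosenbaum (2002). Independent mechanisms have $\Gamma=1$. The bound holds with $\Gamma=b^2$ if $F$ has a density, relative to a product measure, that changes by a factor of at most $b$ when one mechanism changes. This covers a hidden variable of any dimension that tilts the law of each mechanism by a bounded factor. It also covers selection with inclusion probabilities bounded away from zero.

Let $\Sigma_j$ be the set of patterns that $X^{(j)}$ takes with positive probability, and let $\Sigma=\prod_j\Sigma_j$.

**Assumption 4 (Positivity).** Every $\Sigma_j$ contains the full pattern $\{1,\dots,d_j\}$. There is $N\ge1$ such that
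$$\Pr\{s(X)=\sigma,\ \|X-z\|\le\epsilon\}\ge\epsilon^N$$
for all $\sigma\in\Sigma$, all $z$ with $s(z)\subseteq\sigma$, and all $0<\epsilon\le1/2$.

This assumption concerns $P$ alone. It says that patterns seen at separate nodes can occur together, and that a part that can be present can be present in a trace amount.

**Definition 1 (Seeding Edge and Gain).** Node $k$ *seeds* node $j$ if $\Pr\{\phi_j(\sigma)\ne\phi_j(\sigma')\}>0$ for some $\sigma,\sigma'\in\Sigma$ that differ only at $k$. The set of seeding edges is $E^*\subseteq E$.

Let $\sigma$ be a tuple with $\sigma_l\in\Sigma_l$ for $l\ne j$ and with $\sigma_k$ not full. We say that $F_j$ *transmits from $k$ at $\sigma$ with gain below $\rho$* if $\phi_j(\sigma)=\sigma_j$ and
$$0<T_j(F(x))<\rho\,T_k(x)$$
whenever $s(x)$ arises from $\sigma$ by replacing $\sigma_k$ with a strictly larger member of $\Sigma_k$. The *gain* $g_{jk}$ is the infimum of the $\rho$ for which this event has positive probability for some $\sigma$.

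In words, $k$ seeds $j$ if, in some subjects, what is present at $k$ changes what is present at $j$. In (2), this happens when a part of $k$ is sometimes the only source of a part of $j$. The gain is zero when the amount passed on can be arbitrarily small.

**Lemma 1.** Under Assumptions 1, 2 and 4, every seeding edge has $g_{jk}\le L$.

*Proof.* There are finitely many pattern maps, so $\phi_j$ equals, with positive probability, a fixed map $\psi$ that depends on its $k$th argument over $\Sigma$. Fix the other arguments so that this dependence occurs. Choose $\sigma_k\in\Sigma_k$ maximal among the patterns at which $\psi$ differs from its value at the full pattern, and set $\sigma_j=\psi(\sigma)$.

By maximality and monotonicity, every strict enlargement of $\sigma_k$ within $\Sigma_k$ gives $T_j(F(x))>0$. Moving $x^{(k)}$ to a nearest point of the face $\sigma_k$ moves $F_j(x)$ into the face $\sigma_j$. Hence $T_j(F(x))\le LT_k(x)$. ∎

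### 2.2 Proposed Score Function

Fix an ordered pair $(k,j)$ of distinct nodes, a set $W$ containing both, and constants
$$\Lambda>0,\qquad K\ge\max\{5,\ 1+2\kappa(L+1)\}. \tag{3}$$
Call $W$ *sufficient* if it also contains $\pi_j\cup\pi_k$. The set $V$ is always sufficient.

A *probe* is a radius $\epsilon>0$ together with a centre $z=(z^{(l)})_{l\in W}$ whose patterns $\sigma_l$ lie in $\Sigma_l$ and whose positive coordinates all exceed $K\epsilon$. Let $U_r=\{x:\|x-z\|_W\le r\}$. Every point of $U_{K\epsilon}$ has a pattern containing $\sigma$ on $W$, and $T_l$ measures its additional trace at node $l$. With $l$ ranging over $W$, define
$$
\begin{aligned}
A_r&=U_r\cap\{0<\Lambda T_j<T_k,\ \ T_l=0\text{ for }l\ne j,k\},\\
B_r&=U_r\cap\{T_l=0\text{ for all }l\},\\
C_r&=U_r\cap\{T_k>0,\ \ T_l=0\text{ for }l\ne k\},\\
D_r&=U_r\cap\{T_j>0\}.
\end{aligned}
$$
These events play the roles of the four cells of a $2\times2$ table: a trace at both nodes, at neither, at $k$, and at $j$. The condition $\Lambda T_j<T_k$ makes the table directional. The score of the candidate edge $k\to j$ is
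$$S_{jk}(W,z,\epsilon)=P(A_\epsilon)P(B_\epsilon)-\Gamma\,P(C_{K\epsilon})P(D_{K\epsilon}). \tag{4}$$

### 2.3 Identifiability

**Theorem 1 (Graph Identifiability).** Let $P$ satisfy Assumption 4. Suppose that $P$ is generated by two models satisfying Assumptions 1–3, each with its own graph and constants. Let $L'$ be the Lipschitz constant of the second. If $g_{jk}L'<1$ for the gain $g_{jk}$ of the first model, then $k$ seeds $j$ in the second.

Consequently, $P$ determines $E^*$ within each of the following classes, where the graph and all constants are unknown:

(a) *diluting models*, in which $L<1$;

(b) *weak-transfer models*, in which $L$ is arbitrary and every seeding edge has gain zero.

Proposition 1 below gives models with $E^*=E$ on every directed graph. We prove Theorem 1 by showing that the sign of (4) separates edges from non-edges. The first half needs no positivity.

**Theorem 2 (Odds-Ratio Inequality).** Under Assumptions 1–3, let $\Lambda\ge L$ and let $W$ be sufficient. If $k$ does not seed $j$, then every probe satisfies
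$$P(A_\epsilon)P(B_\epsilon)\le\Gamma\,P(C_{K\epsilon})P(D_{K\epsilon}).$$

The proof takes one subject in $A_\epsilon$ and one in $B_\epsilon$ and exchanges their mechanisms at $j$. In the first subject, the trace at $k$ is too large to have come from $j$, so it stays. The trace at $j$ did not come from $k$, so it moves with the mechanism. Appendix A gives the details. Bounds of this kind on what confounding can explain go back to Cornfield et al. (1959). Recombining copies of a model is also the principle behind the inflation technique (Wolfe et al., 2019).

The second half shows that a true edge violates the inequality by an unbounded factor.

**Definition 2 (Edge Signal Strength).** For sufficient $W$ and $\sigma$ as in Definition 1, let $R_\sigma$ be the event that

1. $X$ has pattern $\sigma$ on $W$;
2. $F_l$ takes all its values in the face $\sigma_l$, for each $l\in W\setminus\{j,k\}$;
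3. $F_j$ transmits from $k$ at $\sigma$ with gain below $1/\Lambda$.

The signal of the edge is $\delta_{jk}(W)=\max_\sigma\Pr(R_\sigma)$.

In the next theorem, $q=\sum_{l\in W}d_l$, and $N$ is an exponent for which the marginal law of $X^{(W)}$ satisfies Assumption 4. We also put
$$h(t)=\Pr\{\text{some coordinate of }X^{(W)}\text{ lies in }(0,t]\}.$$
For every distribution, $h(t)\to0$ as $t\to0$.

**Theorem 3 (Unbounded Violation).** Under Assumptions 1–4, let $\Lambda g_{jk}<1$ and let $W$ be sufficient. Then $\delta_{jk}(W)>0$.

Let $0<\delta\le\delta_{jk}(W)$, and let $t\in\{K^{-2},K^{-4},\dots\}$ satisfy $h(t)\le\delta/2$. There are an integer power $\epsilon$ of $K$ in $[t^2,t]$ and a set $Z$ with $\Pr(X^{(W)}\in Z)\ge\delta/8$ such that every $z\in Z$ gives a probe $(z,\epsilon)$ with
$$P(C_{K\epsilon})P(D_{K\epsilon})\le\frac{64\,\Gamma K^{16N+6q}}{\delta^2}\,h(t)\,P(A_\epsilon)P(B_\epsilon), \tag{5}$$
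$$P(A_\epsilon)P(B_\epsilon)\ge\frac{\delta\,t^{4N}}{8\,\Gamma K^{3q}}. \tag{6}$$

Here we exchange mechanisms at $k$, which inserts a trace into a subject who will pass it on. The difficulty is that each exchange enlarges the radius, and $P$ may be singular, so probabilities at nearby radii need not be comparable. We choose the radius by a pigeonhole argument over scales and the centre by a covering argument. The proof is in Appendix B.

*Proof of Theorem 1.* Take $W=V$ and $\Lambda=L'$, and take $K$ and $\Gamma$ large enough for both models. The probes and the score then depend only on $P$. Theorem 3, applied to the first model with $t$ small, gives a probe with a positive score. By Theorem 2, $k$ seeds $j$ in the second model.

In class (a), Lemma 1 gives $g_{jk}L'\le LL'<1$ for every seeding edge. In class (b), $g_{jk}L'=0$. In either class, each model's seeding edges are therefore seeding edges of the other. ∎

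In the terminology of Rosenbaum (2004), these edges have infinite design sensitivity: no finite $\Gamma$ explains them away.

**Remark 1 (Unknown Measurement Bias).** Suppose that we observe $\Psi_j(X^{(j)})$, where each $\Psi_j$ is an unknown bi-Lipschitz bijection of the simplex that preserves patterns. Taxon-specific multiplicative bias (McLaren et al., 2019) is an example. The map $\Psi\circ F\circ\Psi^{-1}$ again satisfies Assumptions 1–4 and has the same seeding edges. Distances to faces change by bounded factors, so zero gains stay zero. Theorem 1(b) therefore applies to the distorted data.

**Remark 2 (Thin Tails).** The proof of Theorem 3 uses the exponent $N$ only at radius $t^2$. By (5), Theorem 1 remains true if $N$ grows like $\log(1/\epsilon)$ and $h(t)$ decays faster than every power of $t$. These are the rates of logistic-normal tails.

**Remark 3 (Sharpness).** The condition $g_{jk}L'<1$ cannot be relaxed to $g_{jk}L'\le1$, and edges that do not seed need not be orientable. Proposition 2 shows this, and shows what fails without each of Assumptions 2–4.

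### 2.4 Estimation Theories

Suppose that every node has at most $m$ parents, and that valid constants $\Lambda\ge L$, $K$ and $\Gamma$ are supplied. For diluting models, one can take $\Lambda=1$.

We split $2n$ independent observations into halves. Let $\widehat S_{jk}(W)$ be the largest value of (4), with $P$ replaced by the empirical law of the second half. The maximum runs over probes centred at observations in the first half, with radius an integer power of $K$ in $[1/n,1]$. It is $-\infty$ if there is no such probe. For a level $a\in(0,1)$, put
$$\alpha_n=4\Gamma\sqrt{\frac{\log(8n^2p^{4m+2}/a)}{2n}},$$
$$\widehat E=\Big\{(k,j):\ \max_{|W_1|\le2m}\ \min_{|W_2|\le2m}\widehat S_{jk}(\{j,k\}\cup W_1\cup W_2)>\alpha_n\Big\}. \tag{7}$$
The max–min removes the need to know a sufficient set. Bresler et al. (2013) use a similar device for Markov random fields.

#### 2.4.1 Control of False Edges

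**Theorem 4 (Simultaneous Confidence).** Under Assumptions 1–3, $\Pr(\widehat E\subseteq E^*)\ge1-a$ for every $n$.

Thus, with the stated confidence, every reported edge is direct and correctly oriented. No lower bound on signal strength is needed.

#### 2.4.2 Finite-Sample Guarantee

Now add Assumption 4, and suppose that $\Lambda g_{jk}<1$ on $E^*\neq\emptyset$. Let $\delta$ be the smallest signal, and let $N$, $q$ and $h$ be the largest of the corresponding quantities, over seeding edges and sufficient sets of size at most $4m+2$. Let $t$ be the largest of $K^{-2},K^{-4},\dots$ with
$$128\,\Gamma^2K^{16N+6q}\,h(t)\le\delta^2,\qquad\text{and put}\qquad \gamma=\frac{\delta\,t^{4N}}{16\,\Gamma K^{3q}}>0. \tag{8}$$

**Corollary 1 (Finite-Sample Recovery).** If
$$n>32\,\Gamma^2\gamma^{-2}\log(8n^2p^{4m+2}/a),$$
then $\Pr(\widehat E=E^*)\ge1-2a$. In particular, the choice $a=1/n$ gives a consistent estimator.

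Both results are proved in Appendix C.

**Remark 4 (Sample Complexity).** The finite-sample bound of ZMN assumes a gap between true and false edges and an oracle penalty inside that gap. Here the gap is proved to be positive, and the threshold does not depend on it. For fixed constants, $O(\log p)$ subjects suffice. If $h(t)\le ct^\beta$, then $\gamma\ge c'(\delta/\Gamma)^{1+8N/\beta}$, where $c'$ depends on $K,N,q,c,\beta$. The sample size is then polynomial in the confounding strength and in the inverse signal.

## 3 Structure Learning Algorithm

Each ordered pair is decided separately, so there is no search over graphs and no model to fit.

**Algorithm 1 (Structure Learning by Trace Counts).**

1. Split the sample into centres and counting observations.
2. For each $(k,j)$ and each $W\ni j,k$ with $|W|\le4m+2$, list the probes.
3. For each probe, count the observations in $A_\epsilon$, $B_\epsilon$, $C_{K\epsilon}$ and $D_{K\epsilon}$. Record the largest score $\widehat S_{jk}(W)$.
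4. Return the edge set (7).

If the nodes have at most $d$ parts, the cost is $O(p^{4m+2}md\,n^2\log n)$. Without a degree bound, one can use the single set $W=V$, at cost $O(p^3d\,n^2\log n)$. Theorem 4 and Corollary 1 then hold with the same proofs, with $p^2$ in place of $p^{4m+2}$ and with the constants in (8) computed for $V$.

## 4 Examples

### 4.1 Linear Transfer

A *zero-inflated Dirichlet law* is a mixture, with positive weights, of one Dirichlet law on each face of the simplex. Every strictly positive composition is the mean of such a law. To see this, give the proper faces a small total weight and adjust the mean of the interior component. Hence the following models realize every choice of strictly positive mean parameters in ZMN.

**Proposition 1 (Every Graph Is Covered).** On any directed graph, consider (2) with fixed positive weights. Draw the baselines and matrix columns independently from zero-inflated Dirichlet laws. Then Assumptions 1–4 hold with $L<1$ and $\Gamma=1$, and every edge is seeding with gain zero.

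If the weights are bounded below, the in-degrees are bounded, and the laws come from a fixed finite list, then for fixed $\Lambda,K,\Gamma$ the gap (8) is bounded below uniformly in $p$.

### 4.2 Limits of Identification

**Proposition 2 (Counterexamples).** Consider two nodes with two parts each.

(a) Some zero-inflated law is generated by both $1\to2$ and $2\to1$ under Assumptions 1–4, with $L=\Gamma=1$ and gain one.

(b) Some law of dependent nodes is generated by both orientations of a non-seeding edge under Assumptions 1–4, with $L=1/2$ and $\Gamma=1$. If Assumption 2 is dropped, some zero-inflated law of dependent nodes is generated by both orientations with these constants.

(c) If either Assumption 3 or Assumption 4 is dropped, a diluting model with a seeding edge can have the same law as a model with no edges.

In (a) and (b), both conditional means have the form used by ZMN, with the identity as transition matrix.

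The last statement contradicts Proposition 1 of ZMN. Their score can also fail when the direction is identifiable.

**Proposition 3 (Reversal by the KL Score).** There is a model as in Proposition 1, with graph $1\to2$, in which the population KL score of $2\to1$ is strictly smaller than that of $1\to2$ for every penalty.

Their consistency theorem is not contradicted, since it presupposes signal separation. Appendix D proves the three propositions.

## 5 Discussion

Exact zeros carry directional information that conditional means do not. They identify which compositions seed which, without a parametric model, and they continue to do so under feedback, bounded confounding and selection.

The results have three limitations. First, they concern structural zeros and accurately measured traces. At finite sequencing depth a trace can be read as a zero, and we have not analysed that error. Second, Assumption 3 does not in general cover an unobserved community that seeds two observed ones, although nodes outside a sufficient set may be unobserved in Theorems 2 and 3. Third, the constants in (8) are exponential in the number of parts in a sufficient set. Corollary 1 therefore establishes a rate, and does not show that the method has power in small cohorts. Pooling probes to reduce this dependence, and modelling read counts directly, are natural next steps.

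## Appendix A: Proof of Theorem 2

Throughout, $F,F'$ are independent copies with solutions $X,X'$. The system $\tilde F$ is $F$ with $F_i$ replaced by $F_i'$, and $\tilde F'$ is $F'$ with $F_i'$ replaced by $F_i$. Their solutions are $\tilde X,\tilde X'$.

By Assumption 3, every almost sure property of $F$ holds almost surely for $\tilde F$ and $\tilde F'$. In particular, they satisfy Assumptions 1 and 2, and their solutions have patterns in $\Sigma$. Since $W$ is sufficient, $\phi_j(\sigma)$ and $\phi_k(\sigma)$ are defined for a tuple $\sigma$ given only on $W$.

**Lemma 2 (Exchange).** Let $(z,\epsilon)$ be a probe, $i\in\{j,k\}$ and $r\le\epsilon$. If $X,X'\in U_r$, then $\tilde X,\tilde X'\in U_{Kr}$. In particular, their patterns contain $\sigma$ on $W$.

*Proof.* The points $\tilde F(X)$ and $X$ differ only at node $i$. As $\{i\}\cup\pi_i\subseteq W$,
$$|F_i'(X)-X^{(i)}|\le|F_i'(X)-F_i'(X')|+|X'^{(i)}-X^{(i)}|\le2(L+1)r.$$
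Stability gives $\|\tilde X-X\|\le2\kappa(L+1)r$, so $\tilde X\in U_{Kr}$ by (3). The argument for $\tilde X'$ is symmetric. ∎

Suppose that $X\in A_\epsilon$ and $X'\in B_\epsilon$, and exchange the mechanisms at $i=j$. On $W$, the pattern of $X'$ is $\sigma$, and the pattern of $X$ differs from $\sigma$ only at $j$ and $k$. Since $k$ does not seed $j$, almost surely neither $\phi_j$ nor $\phi_j'$ depends on its $k$th argument over $\Sigma$. Neither depends on its $j$th argument. Hence
$$\phi_j(\sigma)=s(X^{(j)})\not\subseteq\sigma_j,\qquad \phi_j'(s(X))=\phi_j'(\sigma)=\sigma_j. \tag{9}$$

*Step 1: $\phi_k(\sigma)\not\subseteq\sigma_k$.* Let $\bar X$ be $X$ with its $j$th composition moved to a nearest point of the face $\sigma_j$. On $\pi_k$, the pattern of $\bar X$ is contained in $\sigma$. If $\phi_k(\sigma)\subseteq\sigma_k$, then $F_k(\bar X)$ lies in the face $\sigma_k$, and
$$T_k(X)\le|F_k(X)-F_k(\bar X)|\le L\,T_j(X)\le\Lambda T_j(X).$$
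This contradicts $X\in A_\epsilon$.

*Step 2: $\tilde X\in C_{K\epsilon}$.* Let $\tau$ be $s(X)$ with its $j$th entry replaced by $\sigma_j$, so that $\tau\subseteq s(X)$. For $l\ne j$, monotonicity gives $\phi_l(\tau)\subseteq\phi_l(s(X))=\tau_l$. By (9), $\phi_j'(\tau)=\tau_j$.

Thus $\tilde F$ maps the compact convex set $\{x:s(x)\subseteq\tau\}$ into itself. By Brouwer's theorem it has a fixed point there, and by uniqueness that point is $\tilde X$. Therefore $T_l(\tilde X)=0$ for all $l\in W\setminus\{k\}$.

By Lemma 2, $\tilde X\in U_{K\epsilon}$ and $s(\tilde X^{(k)})\supseteq\phi_k(\sigma)$. Step 1 then gives $T_k(\tilde X)>0$.

*Step 3: $\tilde X'\in D_{K\epsilon}$.* By Lemma 2, $\tilde X'\in U_{K\epsilon}$ and $s(\tilde X'^{(j)})\supseteq\phi_j(\sigma)$. By (9), $T_j(\tilde X')>0$.

Steps 2 and 3 and Assumption 3 now give
$$P(A_\epsilon)P(B_\epsilon)\le\Pr(\tilde X\in C_{K\epsilon},\ \tilde X'\in D_{K\epsilon})\le\Gamma P(C_{K\epsilon})P(D_{K\epsilon}).\qquad∎$$

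## Appendix B: Proof of Theorem 3

We use a covering bound familiar from kernel regression (Devroye and Wagner, 1980).

**Lemma 3 (Covering).** Let $\mu,\nu$ be finite measures on $\mathbb R^q$, and let $U(z,r)$ denote the closed balls of any norm. For $r,r'>0$,
$$\int\frac{\mu(U(z,r'))}{\nu(U(z,r))}\,\nu(dz)\le(1+4r'/r)^q\,\mu(\mathbb R^q).$$

*Proof.* By Fubini's theorem, the left side equals
$$\int\mu(dy)\int_{U(y,r')}\frac{\nu(dz)}{\nu(U(z,r))}.$$
The usual volume bound covers $U(y,r')$ by at most $(1+4r'/r)^q$ balls of radius $r/2$. If $z$ lies in one of these balls, then $U(z,r)$ contains that ball. So each ball contributes at most one to the inner integral. ∎

*Step 1: The signal is positive.* Since $g_{jk}<1/\Lambda$, there is $\sigma$ for which the transmission event $H$ in part 3 of Definition 2 has positive probability. For $l\ne j$, pick $y^{(l)}$ with pattern $\sigma_l$. On $H$, the composition $F_j(y)$ has pattern $\sigma_j$. Choose $y^{(j)}$ with that pattern in the support of the law of $F_j(y)$ restricted to $H$. For $0<u\le1/2$, define
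$$
\begin{aligned}
H_j&=H\cap\{|F_j(y)-y^{(j)}|\le(L+1)u\},\\
H_l&=\{F_l\text{ takes all its values in the face }\sigma_l,\ \ |F_l(y)-y^{(l)}|\le(L+1)u\},\quad l\ne j.
\end{aligned}
$$
The event $H_j$ has positive probability by the choice of $y^{(j)}$.

Fix $l\ne j$. By Assumption 4, with positive probability $\|X-y\|\le u$, the pattern of $X$ at $l$ is $\sigma_l$, and all its other patterns are full. On this event, monotonicity confines all values of $F_l$ to the face $\sigma_l$, and the Lipschitz bound gives $|F_l(y)-y^{(l)}|\le(L+1)u$. So $\Pr(H_l)>0$.

If an event $H'$ involves only mechanisms other than $F_l$, Assumption 3 gives $\Pr(H_l)\Pr(H')\le\Gamma\Pr(H_l\cap H')$. By induction, $\bigcap_{l\in V}H_l$ has positive probability.

On this intersection, $\|X-y\|\le\kappa(L+1)u$, so $s(X)\supseteq\sigma$ if $u$ is small. The events $H_l$ force equality at every $l\ne j$, and then $s(X^{(j)})=\phi_j(\sigma)=\sigma_j$. Thus $R_\sigma$ occurs, and $\delta_{jk}(W)>0$.

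*Step 2: Inserting a trace.* Fix $\sigma$ with $\Pr(R_\sigma)\ge\delta$. Define the measure
$$\nu(\cdot)=\Pr\{X^{(W)}\in\cdot,\ R_\sigma,\ \text{all positive coordinates of }X^{(W)}\text{ exceed }t\}.$$
Its mass is at least $\delta-h(t)\ge\delta/2$. Let $\bar\nu$ be its normalization. For $\nu$-almost every $z$, the pattern of $z$ is $\sigma$ on $W$, and $(z,\epsilon)$ is a probe whenever $K\epsilon\le t$. We claim that such probes satisfy
$$\nu(U_{\epsilon/K})\,P(C_{\epsilon/K})\le\Gamma\,P(A_\epsilon)\,P(U_\epsilon). \tag{10}$$

Suppose that $F\in R_\sigma$, $X\in U_{\epsilon/K}$ and $X'\in C_{\epsilon/K}$. Exchange the mechanisms at $i=k$. By Lemma 2, $\tilde X,\tilde X'\in U_\epsilon$, and
$$s(\tilde X^{(k)})\supseteq\phi_k'(\sigma)=s(X'^{(k)})\supsetneq\sigma_k.$$
By part 2 of Definition 2 and Lemma 2, $\tilde X$ has pattern exactly $\sigma_l$ at each $l\in W\setminus\{j,k\}$. Since $\pi_j\subseteq W\setminus\{j\}$ and $s(\tilde X^{(k)})\in\Sigma_k$, part 3 applies and gives $0<\Lambda T_j(\tilde X)<T_k(\tilde X)$. Hence $\tilde X\in A_\epsilon$, and Assumption 3 yields (10).

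*Step 3: Choosing the radius.* Write $t=K^{-2I}$ and $r_i=K^{-2i}$, so that $r_I=t$ and $r_{2I}=t^2$. Apply Assumption 4 to $\sigma$, and to $\sigma$ with its $k$th entry made full. This gives
$$P(B_{t^2})\ge t^{2N},\qquad P(C_{t^2})\ge t^{2N}. \tag{11}$$
For $\nu$-almost every centre, therefore,
$$\sum_{i=I}^{2I-1}\log\frac{P(C_{r_i})}{P(C_{r_{i+1}})}\le 2N\log(1/t)=4NI\log K.$$
The $I$ summands are nonnegative, and one of them has $\bar\nu$-mean at most $4N\log K$. For that index $i$, put $\epsilon=K^{-2i-1}$. Then $t^2\le\epsilon/K<K\epsilon\le t$. By Markov's inequality, with $\bar\nu$-probability at least $3/4$,
$$P(C_{K\epsilon})\le K^{16N}P(C_{\epsilon/K}). \tag{12}$$

*Step 4: Choosing the centre.* Apply Lemma 3 with $r=\epsilon/K$ and $r'=K\epsilon$, noting that $1+4K^2\le K^3$. First let $\mu$ be the law of $X^{(W)}$. Then let $\mu$ be its restriction to $\{0<T_j\le t\}$, a set that contains $D_{K\epsilon}$ and has probability at most $h(t)$.

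Put $Q=8K^{3q}/\delta$. By Markov's inequality, each of the bounds
$$P(U_{K\epsilon})\le Q\,\nu(U_{\epsilon/K}),\qquad P(D_{K\epsilon})\le Q\,h(t)\,\nu(U_{\epsilon/K}) \tag{13}$$
holds with $\bar\nu$-probability at least $3/4$. Let $Z$ be the set of centres from Step 2 that satisfy (12) and (13). Then $\bar\nu(Z)\ge1/4$, so $\Pr(X^{(W)}\in Z)\ge\delta/8$.

*Step 5: Conclusion.* Let $z\in Z$. By (10) and the first bound in (13),
$$P(C_{\epsilon/K})\le\Gamma Q\,P(A_\epsilon).$$
Together with (11), this gives (6). Together with (12), it gives $P(C_{K\epsilon})\le\Gamma QK^{16N}P(A_\epsilon)$.

Finally, $\nu(U_{\epsilon/K})\le P(B_\epsilon)$, so the second bound in (13) gives $P(D_{K\epsilon})\le Qh(t)P(B_\epsilon)$. Multiplying the last two inequalities gives (5). ∎

## Appendix C: Proofs of Theorem 4 and Corollary 1

Condition on the first half of the sample. There are at most $p^{4m+2}$ triples $(k,j,W)$, each with at most $n^2$ probes and four events per probe. By Hoeffding's inequality and a union bound, with probability at least $1-a$ all empirical frequencies are within $\alpha_n/(4\Gamma)$ of their probabilities. On this event, every empirical score is within $(2+2\Gamma)\alpha_n/(4\Gamma)\le\alpha_n$ of its population value.

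Suppose that $k$ does not seed $j$. For any $W_1$, the choice $W_2=\pi_j\cup\pi_k$ makes the set in (7) sufficient. Theorem 2 then gives $\widehat S_{jk}\le\alpha_n$, so $(k,j)\notin\widehat E$. This proves Theorem 4.

Suppose that $k$ seeds $j$, and take $W_1=\pi_j\cup\pi_k$. Every $W_2$ then gives a sufficient set $W$. By Theorem 3 and (8), there are a radius $\epsilon\geq t^2$ and a set $Z$ of probability at least $\delta/8$ on which
$$S_{jk}(W,z,\epsilon)\ge\tfrac12P(A_\epsilon)P(B_\epsilon)\ge\gamma.$$
The hypothesis on $n$ is equivalent to $\gamma>2\alpha_n$. Since $\gamma\le\min(\delta,t)$, it also gives $n\ge t^{-2}$ and $p^{4m+2}e^{-n\delta/8}\le a$. The radius is therefore among those searched. Except with probability $a$, the first half of the sample meets every one of the sets $Z$.

When this happens and the Hoeffding event holds, $\widehat S_{jk}(W)\ge\gamma-\alpha_n>\alpha_n$ for every $W_2$. Hence every seeding edge is selected, which proves Corollary 1. ∎

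## Appendix D: Proofs of the Propositions

*Proof of Proposition 1.* Assumptions 1–3 follow from the comments in Section 2.1.

If the baseline and all columns of node $j$ have pattern $\sigma_j$ and lie within $\epsilon$ of $z^{(j)}$, then so does their convex combination $X^{(j)}$. A Dirichlet law gives mass at least a fixed power of $\epsilon$ to every ball of radius $\epsilon\le1/2$ centred in its closed face. Independence now gives Assumption 4.

For an edge $k\to j$, let $\sigma_k$ omit only a part $v$, let $\sigma_j$ omit only a part $u$, and let all other patterns be full. Consider the event that the baseline and columns of node $j$ all have pattern $\sigma_j$, except for column $v$ of $M_{jk}$, whose $u$th entry lies in $(0,\rho)$. It has positive probability for every $\rho>0$, and on it $F_j$ transmits with gain below $\rho$. So the edge is seeding and $g_{jk}=0$.

For uniformity in $p$, note that these constructions, restricted to $W$, involve a bounded number of independent draws. Thus $N$ and $q$ are bounded above and $\delta$ is bounded below. It remains to show that $h(t)\to0$ uniformly.

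Iterating (2) expresses a coordinate of $X$ as a sum, over paths of parts, of products of weighted matrix entries and one weighted baseline entry. Let $J$ be the length of a shortest path with positive product. Let $b>0$ be a lower bound on the probability that a baseline has full pattern, and let $d$ bound the number of parts.

If $i\le J<\infty$, then at least $i$ distinct parts reach the coordinate in fewer than $i$ steps along positive matrix entries. They belong to at least $i/d$ nodes, none of which has a full baseline. Conditioning on the matrices bounds the probability of this by $(1-b)^{i/d}$.

If $J<i$ and the coordinate is at most $t<1$, then one of a bounded number of weighted entries lies in $(0,t^{1/i}]$. Letting $t\to0$ and then $i\to\infty$ proves the claim. ∎

*Proof of Proposition 2.* Identify a two-part composition with a number in $[0,1]$. Let $\mu_0$ be the equal mixture of a point mass at zero and the uniform law.

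(a) Draw $X^{(1)}$ from $\mu_0$. With probability $1/2$ let $X^{(2)}=X^{(1)}$, and otherwise draw $X^{(2)}$ independently from $\mu_0$. This model has $L=\Gamma=1$ and gain one, and the independent component gives Assumption 4. Its law is exchangeable, so the reversed model also generates it. Both conditional means are $x/2+1/8$.

(b) Let $\mu$ be the uniform law or $\mu_0$, with mean $b$ and variance $v$. Consider the exchangeable law, of the type introduced by Sarmanov (1966),
$$\{1+(x-b)(y-b)/5\}\,\mu(dx)\mu(dy).$$
It satisfies Assumption 4, and both conditional means are $b+v(x-b)/5$. The conditional distribution function is $1/5$-Lipschitz in $x$ and has slope at least $2/5$ on $(0,1)$. The conditional quantile at an independent uniform level is therefore a $1/2$-Lipschitz mechanism, in either direction. For uniform $\mu$ its values lie in $(0,1)$, so Assumption 2 holds and the edge is not seeding. The choice $\mu=\mu_0$ gives the zero-inflated example.

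(c) Without Assumption 3, the constant mechanisms $F_j\equiv X^{(j)}$ generate any law on the empty graph. For Assumption 4, let $X^{(1)}$ be uniform on $\{0,1/2\}$. Let $X^{(2)}$ equal $X^{(1)}/2$, $0$ or $1/4$, each with probability $1/3$. This edge is seeding, with $L=1/2$. The law charges all four points of a product set, so the constant mechanisms satisfy Assumption 3 with a finite $\Gamma$. ∎

*Proof of Proposition 3.* Write $\mathrm{kl}$ for the KL divergence between two-part compositions. The score of a one-edge tree is the sum of its optimized root risk, its optimized child risk and a penalty that is the same for both orientations.

Let $X$ be uniform on $[0,1]$ and let $Y=1/4+X/2$. Direct expansion gives
$$\mathbb E\,\mathrm{kl}(X,\tfrac12)-\mathbb E\,\mathrm{kl}(Y,\tfrac12)-\mathbb E\,\mathrm{kl}(X,Y)=\mathbb E\Big[(Y-\tfrac12)\log\frac{Y}{1-Y}\Big]>0. \tag{14}$$
The left side stays positive if the predictor $Y$ in its third term is replaced by $(1-c)Y+c/2$ for a small $c>0$. This predictor is admissible in the model of ZMN, and it makes the loss bounded and continuous on $[0,1]^2$.

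The law of $(X,Y)$ is a weak limit of models in Proposition 1 with graph $1\to2$. To obtain them, take both weights of node 2 equal to $1/2$. Let the law of node 1 approach the uniform law, and let the baseline and matrix of node 2 concentrate at $(1/2,1/2)$ and the identity.

Along this sequence, the risk of $1\to2$ is at least its root risk, which tends to $\mathbb E\,\mathrm{kl}(X,1/2)$. The upper limit of the risk of $2\to1$ is at most
$$\mathbb E\,\mathrm{kl}(Y,\tfrac12)+\mathbb E\,\mathrm{kl}\big(X,(1-c)Y+c/2\big).$$
By (14) and the choice of $c$, the reversed tree eventually has the smaller score. ∎
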